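# The Exact Ramping Margin for Reliable Economic Dispatch under Unannounced Mode Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the economic dispatch (ED) of a microgrid whose energy router may switch between the grid-connected and isolated modes without notice. The distributed generators (DGs) have output limits and symmetric ramp limits, and must meet one power balance at every step. They observe only the net demand so far, whose variation is bounded by a concave envelope. For reliable operation it is necessary that the upward and downward ramp-duration curves of the fleet dominate the envelope. We determine the exact margin at which this test becomes sufficient for all fleets:
$$\kappa^*=\frac1{1-\sin\psi}=3.0638\ldots,\qquad\text{where }\psi=\cos\psi .$$
With this margin, explicit submodular limits on the outputs of groups of DGs keep the ED feasible at all times. This holds for any number of DGs and any costs, without forecasts or knowledge of the mode. For every smaller margin, some fleet passes the test and cannot serve an admissible demand even with perfect foresight. Finally, for $N>8\kappa+1$ there is a fleet of $N$ DGs with margin $\kappa$ on which ordinary equal-incremental-cost dispatch fails for every choice of smooth strictly convex cost curves.

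## I. Introduction

A microgrid in an Energy Internet consists of DGs, loads and intelligent control units (ICUs), and is connected to the distribution system by an energy router (ER). When the ER disconnects, the DGs must take over the exchanged power. Whether they can do so depends on their earlier dispatch. A fast DG that is already at its upper limit cannot help, and a slow DG cannot help in time.

Consensus-based ED algorithms drive the incremental costs of the DGs to a common value [1], [2]. Chen and Li [3] give such an algorithm for both modes, and ask for reliable switching at unpredictable times while the internal ICUs remain unaware of the mode. They prove that the estimate of the total power mismatch stays correct at every switch. Ramp rates enter their model through effective output limits, and the isolated problem is assumed to be feasible within these limits. This leaves a basic question: *how flexible must the fleet be, and how must it be dispatched, for the ED to remain feasible whenever the mode changes?*

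Flexibility is commonly assessed by comparing, for each duration, the ramp that the fleet can deliver with the ramp that the demand may require [4], [5]. Such a comparison concerns one ramp from one operating point. Zhang *et al.* [6] show that ramp products which match look-ahead dispatch at one step give no such guarantee in rolling operation. Multistage robust formulations [7], [8] impose causality on a given system by optimization. Li *et al.* [9] define the price of causality and compute it for a class of battery fleets.

The closest mathematical result is the $K$-divisibility theorem of Brudnyi and Krugljak [10], which holds with the constant $3+2\sqrt2\approx5.83$ [11]. Applied on a tree of demand histories, it can be used to obtain a finite margin. Its best constant has been studied for particular couples of spaces; see [12], which also discusses Podogova's lower bound of about $1.52$ for the couple $(C,C^1)$. We do not use that theorem. Our aim is the exact margin, together with an ED algorithm that attains it.

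In this paper we treat one balance constraint, symmetric ramp limits and a concave demand envelope. The results are as follows.

1. If the fleet passes the ramp-duration test with margin $\kappa^*$, then the ED with certain group limits is feasible at every step (Theorem 1). The limits depend on the net demand and not on the mode.
2. No smaller margin suffices for all fleets, even if all loads and switching times are known in advance (Theorem 2). In terms of the worst-case margin, hiding the mode from the ICUs therefore costs nothing. As a by-product, $\kappa^*$ is the best constant for splitting a finite sequence according to a sum of concave moduli of continuity (Corollary 1).
3. Redesigning the cost curves cannot replace the group limits. Equal-incremental-cost dispatch with fixed smooth strictly convex curves needs a worst-case margin of at least $(N-1)/8$ (Theorem 3).

The sufficiency proof shares each time scale of the demand among groups of DGs by an arcsine rule. This rule is not additive, so it does not define participation factors. A time-invariant correction makes it submodular, and this is enough to produce a dispatch. The matching lower bound comes from a coin-turning process [13].

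Section II formulates the problem. Section III gives the algorithm and proves its reliability. Section IV shows that the margin is optimal. Section V treats equal-incremental-cost dispatch. Section VI gives an example, and Section VII concludes.

*Notation:* $\mathcal V=\{1,\dots,N\}$ and $[j]=\{1,\dots,j\}$. For $x\in\mathbb R^N$ and $S\subseteq\mathcal V$, we write $x(S)=\sum_{i\in S}x_i$ and $S^c=\mathcal V\setminus S$. The point of $[p,q]$ nearest to $t$ is $\operatorname{clip}(t;p,q)$. The number $\psi=0.73908\ldots$ is the root of $\psi=\cos\psi$, and $\kappa^*=1/(1-\sin\psi)$.

## II. Problem Formulation and Preliminaries

### A. Submodular Functions

A set function $f$ with $f(\emptyset)=0$ is submodular if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. Its base polytope is
$$B(f)=\{x:\ x(\mathcal V)=f(\mathcal V),\ \ x(S)\le f(S)\ \text{for all }S\}.$$
A concave function of a nonnegative additive set function satisfies the submodular inequality. We use the following standard facts [14].

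**Lemma 1.** Let $f$ and $f'$ be submodular. Then $B(f)\neq\emptyset$ and $B(f+f')=B(f)+B(f')$. For vectors $p\le q$, the polytope $B(f)$ meets the box $[p,q]$ if and only if
$$p(S)\le f(S)\quad\text{and}\quad q(S)\ge f(\mathcal V)-f(S^c)\qquad\text{for all }S.$$

### B. Economic Dispatch with Ramp Limits

DG $i$ has limits $\underline P_i<\overline P_i$, a ramp limit $r_i>0$ per dispatch step, and a continuous cost $F_i$. Let $g(k)\in\{0,1\}$ be the mode at step $k$ and let $P_{MG}(k)$ be the exchange scheduled by the ER. Both are exogenous. The net demand on the DGs is
$$d(k)=\sum_iP_{Di}(k)-g(k)P_{MG}(k),$$
where $P_{Di}(k)$ is the load at bus $i$. A dispatch *serves* $d$ if, for all $k$,
$$\sum_iP_i(k)=d(k),\qquad \underline P_i\le P_i(k)\le\overline P_i,\qquad |P_i(k+1)-P_i(k)|\le r_i. \tag{1}$$

**Assumption 1.** The envelope $\varphi$ is concave and nondecreasing on the nonnegative integers, with $\varphi(0)=0$. A nominal demand $m$ and a half-range $D=\varphi(H)>0$ are given, where $H$ is a positive integer. The demand is *admissible*, that is,
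$$|d(k)-m|\le D,\qquad |d(k)-d(l)|\le\varphi(|k-l|)\qquad\text{for all }k,l. \tag{2}$$

*Remark 1:* Suppose that the total load has envelope $\varphi_D$ and that $gP_{MG}$ takes values in an interval of length $E$. Then $\varphi(s)=\varphi_D(s)+E$ for $s\ge1$ is an envelope for every switching signal. No dwell time is required.

The fleet is *reliable* if some rule that chooses $P(k)$ from $d(0),\dots,d(k)$ serves every admissible demand. Put $e(s)=\min\{\varphi(s),D\}$. The fleet is *$\kappa$-adequate* if there is an operating point $P^0$ within the output limits, with $P^0(\mathcal V)=m$, such that for all integers $s\ge0$,
$$\sum_i\min\{\overline P_i-P_i^0,\ r_is\}\ge\kappa e(s),\qquad \sum_i\min\{P_i^0-\underline P_i,\ r_is\}\ge\kappa e(s). \tag{3}$$
The left sides are the upward and downward ramp-duration curves.

**Proposition 1.** A reliable fleet is $1$-adequate.

*Proof:* Since $\varphi$ is subadditive, both demands $m\pm e(k)$ are admissible. They agree at $k=0$, so the rule starts both from the same point $P^0$. Serving them at step $s$ gives (3) with $\kappa=1$. ∎

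## III. Economic Dispatch with Group Limits

In this section $\kappa=\kappa^*$, and we make the following assumption.

**Assumption 2.** The fleet is $\kappa^*$-adequate.

The algorithm has three parts. The first splits the net demand into time scales. The second turns these into limits on groups of DGs. The third solves the ED within the limits.

We first fix some constants. Averaging the two inequalities in (3) and using concavity of the minimum gives
$$\sum_i\min\{(\overline P_i-\underline P_i)/2,\ r_is\}\ge\kappa e(s).$$
Choose a real $s_0\in(0,H]$ at which the left side equals $\kappa D$, and put
$$c_i=\min\{(\overline P_i-\underline P_i)/2,\ r_is_0\},\qquad K(s)=\sum_i\min\{c_i,r_is\}\quad(s\in[0,\infty)).$$
Then $K$ is concave, $c(\mathcal V)=\kappa D$, and $K(s)\ge\kappa e(s)$ at the integers. Number the DGs so that $\tau_i=c_i/r_i$ is nonincreasing. With $\tau_{N+1}=0$, define
$$U_j=r([j]),\qquad w_j=\frac{U_j(\tau_j-\tau_{j+1})}{\kappa},\qquad C_j=\sum_{l>j}w_l .$$
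Here $U_0=C_N=0$. Summation by parts gives $\kappa C_j=U_j\tau_{j+1}+\sum_{l>j}c_l$. Hence
$$\kappa C_0=c(\mathcal V),\qquad K(s)\le U_js+\kappa C_j\quad(0\le j\le N). \tag{4}$$

### A. Splitting the Net Demand

The admissible finite histories $v=(d(0),\dots,d(k))$ with a given $d(0)$ form a tree, in which the children of a history are its one-step extensions. Let $\operatorname{dist}$ be the graph distance, and put $\xi(v)=d(k)-m$. Any function of $v$ is causal. We claim that
$$|\xi(v)|\le \frac{c(\mathcal V)}{\kappa},\qquad |\xi(v)-\xi(v')|\le\frac2\kappa K\!\left(\frac{\operatorname{dist}(v,v')}{2}\right). \tag{5}$$

The first inequality is part of (2). For the second, let $v$ and $v'$ be at distances $s$ and $t$ from their last common ancestor. Put $p=\lfloor(s+t)/2\rfloor$ and $q=\lceil(s+t)/2\rceil$. Concavity of $\varphi$ gives
$$|\xi(v)-\xi(v')|\le\min\{\varphi(p)+\varphi(q),\,2D\}\le e(p)+e(q).$$
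The last step holds because either $q\le H$ or $p\ge H$. Now $\kappa e\le K$ and concavity of $K$ give (5).

For $j=1,\dots,N$, define the Lipschitz envelopes, as in McShane's extension formula [15],
$$\underline y_j(v)=\sup_{v'}\Big[\xi(v')-\frac{U_j}\kappa\operatorname{dist}(v,v')\Big]-C_j,\qquad \overline y_j(v)=\inf_{v'}\Big[\xi(v')+\frac{U_j}\kappa\operatorname{dist}(v,v')\Big]+C_j .$$
By (4) and (5), $|\xi(v')-\xi(v'')|\le2C_j+(U_j/\kappa)\operatorname{dist}(v',v'')$. The triangle inequality then gives $\underline y_j\le\overline y_j$. Put
$$y_0=0,\qquad y_j=\operatorname{clip}(y_{j-1};\underline y_j,\overline y_j),\qquad z_j=y_j-y_{j-1}. \tag{6}$$

**Lemma 2.** If (5) holds on a tree, then $y_j$ is $(U_j/\kappa)$-Lipschitz, $y_N=\xi$, and $|z_j|\le w_j$.

*Proof:* Both envelopes are $(U_j/\kappa)$-Lipschitz. By induction, $y_j$ is the median of three such functions, so it is $(U_j/\kappa)$-Lipschitz too.

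Taking $v'=v$ in the envelopes gives $\xi-C_j\le\underline y_j\le\overline y_j\le\xi+C_j$. Thus $|y_j-\xi|\le C_j$, and this also holds for $j=0$ by (4) and (5). In particular $y_N=\xi$.

For any $v'$,
$$\xi(v')\le y_{j-1}(v')+C_{j-1}\le y_{j-1}(v)+\frac{U_j}{\kappa}\operatorname{dist}(v,v')+C_{j-1}.$$
Hence $\underline y_j\le y_{j-1}+w_j$. Symmetrically, $\overline y_j\ge y_{j-1}-w_j$. So clipping moves $y_{j-1}$ by at most $w_j$. ∎

*Remark 2:* The tree need not be enumerated. Write $\xi(l)=d(l)-m$. The largest admissible continuation after step $k$ is
$$u_k(s)=\min\Big\{D,\ \min_{l\le k}\,[\xi(l)+\varphi(k+s-l)]\Big\}.$$
Therefore
$$\underline y_j(k)=\max\Big\{\underline y_j(k-1)-\frac{U_j}\kappa,\ \ \max_{0\le s\le2\kappa D/U_j}\Big[u_k(s)-\frac{U_js}\kappa\Big]-C_j\Big\},$$
where the first entry is omitted at $k=0$. The recursion for $\overline y_j$ is symmetric.

### B. The Group Limits

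For a group $S$, let $\theta_j(S)=r(S\cap[j])/U_j$ be its fraction of the ramping capability of DGs $1,\dots,j$. The share of $z_j$ assigned to $S$ is $a(\theta_j(S))$, where
$$a(\theta)=\frac12+\frac1{2\psi}\operatorname{clip}\big(\arcsin(2\theta-1);-\psi,\psi\big),\qquad0\le\theta\le1. \tag{7}$$
Note that $a(0)=0$, $a(1)=1$ and $a(\theta)+a(1-\theta)=1$. The constant $\kappa^*$ enters through the next lemma.

**Lemma 3.** For every $S$, with $a_j=a(\theta_j(S))$,
$$\sum_{j=1}^{N-1}U_j\,|a_{j+1}-a_j|+U_Na_N\le\kappa^*\,r(S).$$

*Proof:* For $u\in[U_1,U_N]$, let $\ell(u)$ be the piecewise linear function with $\ell(U_j)=r(S\cap[j])$. Put $n=u-\ell$ and $\theta=\ell/u$. On each piece, $(\ell',n')$ is $(1,0)$ or $(0,1)$. Hence
$$\Pi(u)=\min\Big\{\frac{\sqrt{\ell n}}{\psi},\ \kappa\ell,\ \kappa n\Big\}$$
is nonnegative and nondecreasing. Since $\psi=\cos\psi$,
$$\kappa\psi=\frac{1+\sin\psi}{\cos\psi},\qquad(\kappa\psi)^2=\frac{1+\sin\psi}{1-\sin\psi}.$$

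Where $|2\theta-1|<\sin\psi$, both $\ell/n$ and $n/\ell$ are less than $(\kappa\psi)^2$, so $\Pi=\sqrt{\ell n}/\psi$. There $a'(\theta)=1/(2\psi\sqrt{\theta(1-\theta)})$. If $\ell'=1$, then $u\theta'=1-\theta$, and
$$u\Big|\frac{d}{du}a(\theta(u))\Big|=\frac1{2\psi}\sqrt{\frac n\ell}=\Pi'(u).$$
The case $n'=1$ is symmetric. Where $|2\theta-1|>\sin\psi$, the derivative of $a(\theta(u))$ is zero. Consequently,
$$\sum_{j<N}U_j|a_{j+1}-a_j|\le\int_{U_1}^{U_N}u\Big|\frac{d}{du}a(\theta(u))\Big|\,du\le\Pi(U_N).$$

It remains to show that $\Pi+u\,a(\theta)\le\kappa\ell$. Write $2\theta-1=\sin\chi$ with $|\chi|\le\pi/2$.

- If $\chi\le-\psi$, then $a(\theta)=0$ and $\Pi\le\kappa\ell$.
- If $\chi\ge\psi$, then $\kappa(\ell-n)\ge\kappa u\sin\psi\ge u$. So $\Pi+u\le\kappa n+u\le\kappa\ell$.
- If $|\chi|\le\psi$, the inequality reads $\cos\chi+\psi+\chi\le\kappa\psi(1+\sin\chi)$. Equality holds at $\chi=-\psi$. The derivative of the right side minus the left side is $\cos\chi\,[\kappa\psi-(1-\sin\chi)/\cos\chi]$. It is nonnegative, because $(1-\sin\chi)/\cos\chi$ is decreasing and equals $\kappa\psi$ at $\chi=-\psi$. ∎

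We next define the correction that makes the shares submodular. Put
$$\theta_0=\frac{1-\sin\psi}2,\qquad\gamma=\frac2{\psi^2}-\frac1\psi=2.308\ldots<\kappa^* .$$
Let $\Gamma$ be the continuous function with $\Gamma(0)=0$, $\Gamma(1-\theta)=\Gamma(\theta)$, and
$$\Gamma'=\gamma\ \text{ on }(0,\theta_0),\qquad\Gamma'=a'-1/\psi\ \text{ on }(\theta_0,1/2).$$
On $(\theta_0,1/2)$, the derivative $a'$ decreases from $1/\psi^2$ to $1/\psi$. Thus, as $\theta$ runs from $0$ to $1$, the slope of $\Gamma+a$ equals $\gamma$, then decreases to $1/\psi$, stays there until $1-\theta_0$, and finally equals $-\gamma$. So $\Gamma+a$ is concave and $\gamma$-Lipschitz. The same is true of $\Gamma-a$, because $(\Gamma-a)(\theta)=(\Gamma+a)(1-\theta)-1$.

Define
$$f_v(S)=\sum_{j=1}^N\Big[z_j(v)\,a(\theta_j(S))+w_j\,\Gamma(\theta_j(S))\Big],\qquad \hat c_i=\sum_{j\ge i}w_j\,(\Gamma+a)\Big(\frac{r_i}{U_j}\Big). \tag{8}$$
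Since $(\Gamma+a)(\theta)\le\gamma\theta$, we have
$$\hat c_i\le\frac\gamma\kappa\, r_i\sum_{j\ge i}(\tau_j-\tau_{j+1})=\frac\gamma\kappa\,c_i\le c_i. \tag{9}$$

**Lemma 4.** If (5) holds on a tree, then the following statements hold.

(i) The function $f_v$ is submodular. Every $x\in B(f_v)$ satisfies $x(\mathcal V)=\xi(v)$ and $|x_i|\le\hat c_i$.

(ii) If $v'$ is adjacent to $v$ and $x\in B(f_v)$, then some $x'\in B(f_{v'})$ satisfies $|x_i'-x_i|\le r_i$ for all $i$.

*Proof:* (i) Since $|z_j|\le w_j$, the function $z_ja+w_j\Gamma$ is a nonnegative combination of $\Gamma+a$ and $\Gamma-a$. It is therefore concave, and $f_v$ is submodular. Also $f_v(\mathcal V)=\sum_jz_j=\xi(v)$. For $x\in B(f_v)$, we have $x_i\le f_v(\{i\})\le\hat c_i$ and
$$x_i\ge f_v(\mathcal V)-f_v(\{i\}^c)=\sum_{j\ge i}\big[z_j\,a(r_i/U_j)-w_j\Gamma(r_i/U_j)\big]\ge-\hat c_i .$$

(ii) Let $\Delta$ denote the change from $v$ to $v'$. The terms with $\Gamma$ do not change. With $a_j=a(\theta_j(S))$, summation by parts gives
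$$\Delta f(S)=\sum_{j<N}(a_j-a_{j+1})\Delta y_j+a_N\Delta y_N .$$
Lemmas 2 and 3 imply $|\Delta f(S)|\le r(S)$. Moreover, $a(\theta)+a(1-\theta)=1$ implies $\Delta f(S)+\Delta f(S^c)=\Delta\xi$. Hence
$$x(S)-r(S)\le f_v(S)+\Delta f(S)=f_{v'}(S),$$
$$x(S)+r(S)\ge\xi(v)-f_v(S^c)+\Delta f(S)=\xi(v')-f_{v'}(S^c).$$
By Lemma 1, $B(f_{v'})$ meets the box $[x-r,x+r]$. ∎

### C. The Dispatch

The capacity outside the bands $\pm\hat c_i$ is left free for economic use. Let
$$\mathcal B=\{b:\ b(\mathcal V)=m,\ \ \underline P_i+\hat c_i\le b_i\le\overline P_i-\hat c_i\}.$$
Taking $s=H$ in (3) gives $\underline P(\mathcal V)+\kappa D\le m\le\overline P(\mathcal V)-\kappa D$. Together with (9), this shows that $\mathcal B$ is nonempty. It is the base polytope of the submodular function
$$f^0(S)=\min\{(\overline P-\hat c)(S),\ m-(\underline P+\hat c)(S^c)\}.$$
At step $k$, with history $v$, the dispatch $P(k)$ solves
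$$\begin{aligned}\min_P\ &\sum_iF_i(P_i)\\ \text{s.t. }&P(\mathcal V)=d(k),\qquad|P_i-P_i(k-1)|\le r_i,\\&P(S)\le f^0(S)+f_v(S)\quad\text{for all }S\subseteq\mathcal V .\end{aligned} \tag{10}$$
The ramp constraints are omitted at $k=0$.

**Theorem 1.** If Assumptions 1 and 2 hold, then problem (10) is feasible at every step, whichever feasible points were selected at earlier steps. The resulting dispatch satisfies (1). In particular, every $\kappa^*$-adequate fleet is reliable.

*Proof:* By Lemma 1, the balance and group constraints of (10) describe the nonempty set $\mathcal B+B(f_v)$. By Lemma 4(i), every point of this set is within the output limits.

Suppose that $P(k)=b+x$ with $b\in\mathcal B$ and $x\in B(f_v)$. The next history $v'$ is adjacent to $v$. With $x'$ from Lemma 4(ii), the point $b+x'$ is feasible at step $k+1$. The result follows by induction. ∎

*Remark 3:* For convex costs, (10) is a separable convex program over the intersection of a base polytope and a box, so the algorithms of [14] apply. The group limits admit every balanced dispatch whose outputs are at least $2\hat c_i$ away from their limits. Indeed, subtracting any $x\in B(f_v)$ from such a dispatch gives a point of $\mathcal B$.

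*Remark 4:* The only real-time signal needed is $d(k)$, which we assume is known exactly, for example from a finite-time consensus between dispatch steps. Once the fleet data have been shared, each ICU can evaluate (6)–(10) by itself, without knowing $g(k)$.

*Remark 5:* The separable losses $\sum_iB_iP_i^2$ of [3] can be included if $\underline P_i\ge0$ and $2B_i\overline P_i<1$. Apply Theorem 1 to the delivered powers $P_i-B_iP_i^2$, with ramp limits $(1-2B_i\overline P_i)r_i$.

## IV. Optimality of the Margin

We now show that $\kappa^*$ cannot be lowered. In this section and the next, output ranges are centered at zero. Adding constants to the outputs and the demand makes them nonnegative.

The construction uses a martingale whose index plays the role of a time scale.

**Lemma 5.** Let $0<\kappa<\kappa^*$. There are integers $N,J$ and independent uniform variables $\omega_1,\dots,\omega_N\in\{0,\dots,J-1\}$ with the following property. Their filtration carries a martingale $M_0,\dots,M_N$ with $|M_j|\le j$, and adapted variables $h_0,\dots,h_N\in\{-1,0,1\}$, such that
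$$\mathbb E[h_NM_N]>\kappa\sum_{j=1}^N\mathbb E|h_N-h_{j-1}|. \tag{11}$$

*Proof:* Choose $0<\beta<\beta'<\sin\psi$ with $\kappa(1-\beta)<1$, and a large integer $n_0\ge1/(\beta'-\beta)$. Put $\sigma_j=0$ for $j<n_0$, and let $\sigma_{n_0}$ be a fair sign. For $j>n_0$, let $\sigma_j=-\sigma_{j-1}$ with probability $1/(2j)$, independently of the past, and let $\sigma_j=\sigma_{j-1}$ otherwise. This is a coin-turning process [13], and $j\sigma_j$ is a martingale.

For $j\ge n_0$, put
$$X_j=\frac{\sigma_j(\sigma_0+\dots+\sigma_{j-1})}j,\qquad T=\inf\{j\ge n_0:\ X_j\ge\beta\}.$$
Then $X_{n_0}=0$ and $X_{j+1}=\pm Y_j$, where
$$Y_j=X_j+\frac{1-X_j}{j+1}$$
and the minus sign has probability $1/(2j+2)$. If $X_j<\beta$, then $X_j\le Y_j\le\beta+1/n_0\le\beta'$. By induction, $|X_j|\le\beta'$ for $n_0\le j\le T$.

We show that $\mathbb ET<\infty$. The function $G(x)=\sqrt{1-x^2}-\arcsin x$ is decreasing and vanishes at $\sin\psi$. So $\eta=G(\beta')$ is positive. Also,
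$$(1-x)G'(x)+\tfrac12\big(G(x)+G(-x)\big)=0 .$$
On $\{T>j\}$, Taylor's formula on $[-\beta',\beta']$ and this identity give
$$\mathbb E\big[(j+1)G(X_{j+1})\mid\sigma_0,\dots,\sigma_j\big]=(j+1)G(Y_j)+\tfrac12\big(G(-Y_j)-G(Y_j)\big)=jG(X_j)+O(1/j).$$
The implied constant depends only on $\beta'$. Hence, for large $n_0$, the process $j(G(X_j)-\eta)$ has drift at most $-\eta/2$ before $T$. It is nonnegative up to $T$, so $\mathbb ET<\infty$.

Now put $h_j=\sigma_{j\wedge T}$ and $M_j=(j\wedge T)h_j$. For $N\ge n_0$ and $T'=T\wedge N$,
$$h_NM_N=T',\qquad\sum_{j=1}^N|h_N-h_{j-1}|=\sum_{j=1}^{T'}(1-\sigma_{T'}\sigma_{j-1})=T'(1-X_{T'}).$$
By dominated convergence, the expectations tend to $\mathbb ET$ and to $\mathbb E[T(1-X_T)]\le(1-\beta)\mathbb ET$ as $N\to\infty$. So (11) holds for large $N$. All transition probabilities up to step $N$ are multiples of $1/J$ with $J=2\cdot N!$, so the process can be generated from the $\omega_j$. ∎

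**Theorem 2.** For every $\kappa<\kappa^*$, there are an envelope satisfying Assumption 1, a $\kappa$-adequate fleet, and an admissible demand that no dispatch serves. This includes dispatches chosen with knowledge of the whole demand. All DGs can be taken to have the same ramp limit.

*Proof:* We may assume $\kappa>0$. Take $N$, $J$, $M_j$ and $h_j$ from Lemma 5. Let $L$ be a large integer and put $L_j=(JL)^{N-j}$. Write each time $k\in\{0,\dots,L_0-1\}$ in base $JL$, with digits $k_1,\dots,k_N$, the most significant first. Set $\omega_j=k_j\bmod J$.

For uniform $k$, the $\omega_j$ are independent and uniform. Thus $M_j$ and $h_j$ become functions of time, and expectations become time averages. Define
$$d(0)=0,\qquad d(k+1)-d(k)=M_N(k)\quad(0\le k<L_0),$$
and keep $d$ constant afterwards.

*Admissibility.* Call a block of consecutive times aligned if it starts at a multiple of its length. On an aligned block of length $JL_j$, the variables $\omega_1,\dots,\omega_{j-1}$ are fixed and the others are uniform. By the martingale property, $M_N-M_{j-1}$ sums to zero over such a block.

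Any time interval consists of such blocks and fewer than $2JL_j$ other times. Also $|M_N-M_{j-1}|\le2N$ and $|M_{j-1}|\le j-1$. With $c_j=4NJL_j$ and $s=|k-l|$, we obtain
$$|d(k)-d(l)|\le(j-1)s+c_j\quad(1\le j\le N),\qquad|d(k)-d(l)|\le Ns .$$
The $c_j$ are decreasing. Use the first $j$ with $c_j<s$, or the last inequality if there is no such $j$. This gives
$$|d(k)-d(l)|\le\varphi(s):=\sum_j\min\{c_j,s\}.$$
The case $j=1$ gives $|d(k)|\le c_1$. So $d$ is admissible with $m=0$, $H=c_1$ and $D=\sum_jc_j$.

*The fleet.* Give DG $j$ the ramp limit $\kappa$ and the range $[-\Lambda c_j,\Lambda c_j]$, where $\Lambda\ge\kappa$ is fixed before $L$. The fleet is $\kappa$-adequate with $P^0=0$.

Suppose that a dispatch serves $d$, and put $\delta_j(k)=P_j(k+1)-P_j(k)$. Then $|\delta_j|\le\kappa$ and $\sum_j\delta_j=M_N$. On each aligned block of length $L_{j-1}$, the variable $h_{j-1}$ is constant, and the sum of $\delta_j$ is at most $2\Lambda c_j$ in absolute value. Hence
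$$|\mathbb E[h_{j-1}\delta_j]|\le\frac{2\Lambda c_j}{L_{j-1}}=\frac{8\Lambda N}L .$$
It follows that
$$\mathbb E[h_NM_N]=\sum_j\mathbb E[(h_N-h_{j-1})\delta_j]+\sum_j\mathbb E[h_{j-1}\delta_j]\le\kappa\sum_j\mathbb E|h_N-h_{j-1}|+\frac{8\Lambda N^2}L .$$
For large $L$, this contradicts (11). ∎

*Remark 6:* Since $\Lambda$ is arbitrary, no fixed multiple of extra capacity compensates for a ramping margin below $\kappa^*$. The fleets in the proof are large and have widely separated time constants. A particular fleet may be reliable with a smaller margin.

The same arguments determine the $K$-divisibility constant for moduli of continuity of finite sequences.

**Corollary 1.** Let $\varphi_1,\dots,\varphi_n$ be concave nondecreasing functions on the nonnegative integers that vanish at zero. Let $\xi$ be a finite real sequence with $|\xi(k)-\xi(l)|\le\sum_i\varphi_i(|k-l|)$. Then $\xi=\sum_i\xi_i$ for some sequences satisfying
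$$|\xi_i(k)-\xi_i(l)|\le\kappa^*\varphi_i(|k-l|).$$
No smaller constant has this property for all $n$, $\varphi_i$ and $\xi$.

*Proof:* On a finite range, each $\varphi_i$ is a nonnegative combination of the functions $\min\{t,s\}$, $t=1,2,\dots$. Since pieces can be regrouped, it suffices to treat $\varphi_i(s)=\min\{2c_i,r_is\}/\kappa^*$. After subtracting a constant from $\xi$, condition (5) holds on the path of indices. Lemma 4 and (9) give a decomposition with $|\xi_i|\le c_i$ and steps at most $r_i$, as required.

Conversely, take $d$ from Theorem 2, with $\Lambda=\kappa$ and $\varphi_j(s)=\min\{c_j,s\}$. A decomposition with constant $\kappa<\kappa^*$, shifted so that each piece starts at zero, would serve $d$. ∎

## V. Limits of Equal-Incremental-Cost Dispatch

The *ordinary dispatch* minimizes $\sum_iF_i(P_i)$ at each step, subject to the power balance and the effective limits
$$\max\{\underline P_i,\ P_i(k-1)-r_i\}\le P_i\le\min\{\overline P_i,\ P_i(k-1)+r_i\}.$$
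At $k=0$, only the output limits are imposed. This is the lossless isolated-mode problem of [3], solved exactly at each step. One might hope to make it reliable by replacing the true costs with curves designed to keep the fast DGs in reserve. The next theorem rules this out.

**Theorem 3.** Let $\kappa\ge1$ and $N>8\kappa+1$. There are an envelope satisfying Assumption 1 and a $\kappa$-adequate fleet of $N$ DGs with the following property. For every choice of time-invariant, continuously differentiable, strictly convex costs, the ordinary dispatch becomes infeasible on some admissible demand.

*Proof:* Number the DGs $0,\dots,n$, where $n=N-1>8\kappa$. Let $Q$ be an even integer so large that
$$\frac4n+\frac{32n}Q\le\frac1{2\kappa}. \tag{12}$$
DG $i$ has range $[-c_i,c_i]$ with $c_i=Q^i$, and ramp limit $r_i=2Q^{-i}$. Put $K(s)=\sum_i\min\{c_i,r_is\}$, $\varphi=K/\kappa$, $m=0$ and $H=Q^{2n}/2$. The fleet is $\kappa$-adequate with $P^0=0$, and $K(s)\ge1$ for $s\ge1$.

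Let $\Phi_i(\lambda)$ minimize $F_i(P)-\lambda P$ on $[-c_i,c_i]$. This function is continuous, nondecreasing and onto. For $d(0)=0$, the initial dispatch is $P_i(0)=\Phi_i(\lambda_0)$ for some price $\lambda_0$. Given any later prices $\lambda(k)$, define
$$P_i(k)=\operatorname{clip}\big(\Phi_i(\lambda(k));\,P_i(k-1)-r_i,\,P_i(k-1)+r_i\big).$$
This point minimizes $\sum_i[F_i(P_i)-\lambda(k)P_i]$ within the effective limits. By strict convexity, it is the ordinary dispatch for the demand $d(k)=\sum_iP_i(k)$. We may therefore choose the prices, provided that the resulting demand is admissible.

*The prices.* Choose $\lambda_0\le\lambda_1\le\dots\le\lambda_n$ with $\Phi_0(\lambda_j)-\Phi_0(\lambda_{j-1})\le2/n$ and $\Phi_0(\lambda_n)=1$. Run stages $i=n,n-1,\dots,1$, in this order. In stage $i$, a *down* step uses the price $\lambda_{n-i}$ and an *up* step uses $\lambda_{n-i+1}$. A *cycle* consists of $Q^2$ down–up pairs followed by one more up step. Stage $i$ consists of $W_i=Q^{2i-2}$ cycles.

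We claim that each DG $j\le i$ starts stage $i$ at $p=\Phi_j(\lambda_{n-i})$. This is true for $i=n$. If it holds in stage $i$, the DG stays in $[p,q]$ during the stage, where $q=\Phi_j(\lambda_{n-i+1})$.

A down–up pair sends $x\in[p,q]$ to $\min\{\max\{x,p+r_j\},q\}$. This value lies in $[x,x+r_j]$ and is unchanged by further pairs. Thus, in a cycle that starts at $x$, the output stays in $[x-r_j,x+2r_j]$ and ends at or above $\min\{x+r_j,q\}$. If $j<i$, then $W_ir_j\ge2c_j$, so DG $j$ ends the stage at $q$. This proves the claim by induction.

*The demand.* Consider a window of $s\ge1$ steps and a DG $i\ge1$. We split the window at the start of stage $i$.

The part before stage $i$ is empty if $i=n$. Otherwise it contains at most two partial cycles and at most $s/(2Q^2)$ complete ones. In this part, the output changes by at most
$$\min\{2c_i,\ 6r_i+r_is/Q^2\}\le\frac{12}Q+\frac2Q\min\{c_{i+1},r_{i+1}s\}\le\frac{14}QK(s).$$

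During stage $i$, the output stays in an interval of length $2r_iW_i$. All later stages together last $(2Q^2+1)\sum_{j<i}W_j\le6W_i$ steps. In the second part of the window, the output therefore changes by at most
$$r_i\min\{s,8W_i\}\le\frac{16}Q\min\{c_{i-1},r_{i-1}s\}\le\frac{16}QK(s).$$

DG $0$ has $r_0=2$, so $P_0(k)=\Phi_0(\lambda(k))$. If the ends of the window lie in the same or in consecutive stages, $P_0$ changes by at most $4/n\le4K(s)/n$. Otherwise the window contains a whole stage. Then $s>2Q^2$ and $K(s)\ge Q$, so $P_0$ changes by at most $2\le2K(s)/Q$.

Adding these bounds and using (12), the demand changes by at most $K(s)/(2\kappa)$ in any $s$ steps.

*The failure.* At the end of stage $1$, we have $P_0=1$. Now raise the demand by $1/(2\kappa)$ and keep it constant afterwards. The whole demand has envelope $K/\kappa$ and starts at $0$, so it is admissible. However, DG $0$ is at its upper limit, and the others can add at most $\sum_{i\ge1}r_i\le2n/Q<1/(2\kappa)$. The ordinary dispatch is infeasible. ∎

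## VI. An Example

Let DG 1 have range $[0,200]$ MW and $r_1=1$ MW. Let DG 2 have range $[0,70]$ MW and $r_2=35$ MW, and suppose that its incremental cost is always the lower one. The load is $140$ MW, and the ER imports $10$ MW in the grid-connected mode. Take $m=130$, $H=1$ and $\varphi(s)=10$ for $s\ge1$.

With $P^0=(95,35)$, both curves in (3) are at least $36>10\kappa^*$ for $s\ge1$. So Assumption 2 holds. The ordinary dispatch selects $(60,70)$ in the grid-connected mode. When the ER disconnects, it can add only $1$ MW of the $10$ MW required.

For the algorithm of Section III, $\tau_1=\tau_2=10\kappa^*/36$. Hence $w_1=0$, $w_2=10$, $z_1=0$ and $z_2=d-130$. From (8),
$$f_v(\{2\})=d-130+\frac{10\gamma}{36},\qquad\hat c_2=10+\frac{10\gamma}{36}.$$
The group limit for $S=\{2\}$ is therefore $P_2\le d-70$. Problem (10) selects $(70,60)$ in the grid-connected mode and $(70,70)$ in the isolated mode. These two points are within one ramp step of each other, so every switching sequence is served.

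## VII. Conclusion

We have studied when ED can remain feasible under unannounced mode switching, for one balance constraint, symmetric ramp limits and a concave demand envelope. The ramp-duration test is necessary with margin $1$ and sufficient with margin $\kappa^*=3.0638\ldots$. The latter is the smallest margin that works for all fleets, with or without foresight. It is attained by an ED with submodular group limits that do not refer to the mode. Equal-incremental-cost dispatch with fixed smooth strictly convex costs has no size-independent margin.

Several questions remain. Theorem 1 applies the margin to both ranges and ramps, while Theorem 2 forces it only on the ramps. We do not know whether the margin on the ranges can be removed entirely while the ramping margin stays at $\kappa^*$. Problem (10) minimizes the current cost within the group limits, and we make no claim about the total cost relative to a clairvoyant dispatch. Line limits, and a solver for (10) that uses only the data of neighboring ICUs, also need further study.
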